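# Serverless Learning with Sparse Features: Minimax Rates without a Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse categorical features are a main reason for using adaptive methods in serverless training, but the existing theory of decentralized training makes no use of sparsity. We determine how accurately a network can learn from such features when it communicates only every $p$ iterations. For convex, possibly nonsmooth losses in high dimension, we obtain the minimax rate on every vertex-transitive network up to a factor $\log K$, where $K$ is the number of workers. The rate is attained by a new method that has no learning rate and does not know the feature frequencies. For power-law frequencies $j^{-a}$ with $1<a<2$, the number of rounds needed for linear speedup does not depend on the number of iterations. It is $\tilde\Theta(K^{\omega})$ on the complete graph and $\tilde\Theta(K^{\max\{1,\omega\}})$ on the ring, where $\omega=2(a-1)/(2-a)$. Minibatch methods cannot achieve this. On smooth problems, the same update matches the rate of tuned decentralized SGD and adapts to heavy-tailed noise.

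## 1 Introduction

Click prediction and recommendation models are trained on data spread over many machines. They have millions of categorical features, and each sample activates only a few. In serverless (decentralized) training, $K$ workers talk only to their neighbors in a graph and jointly solve

$$\min_{\mathbf x\in\mathcal X} f(\mathbf x)=\frac1K\sum_{k=1}^K f^{(k)}(\mathbf x),\qquad f^{(k)}(\mathbf x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(\mathbf x;\xi). \tag{1}$$

Gao and Huang [10] proposed D-Adam for this problem: each worker runs Adam, and neighbors average their models every $p$ iterations. They gave three reasons for adaptivity. Features are sparse, gradient noise can be heavy-tailed, and learning rates cannot be tuned worker by worker. Their analysis, however, ignores sparsity, assumes bounded gradients, and uses a learning rate chosen from $K$ and the horizon $T$. The question behind their work has therefore remained open:

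*How rarely can a network communicate and still obtain linear speedup on sparse features, and can this limit be reached without tuning?*

We answer both parts for convex losses on a box. Suppose that feature $j$ occurs with probability $\pi_j$. Let $R=T/p$ be the number of communication rounds, and let $V(r)$ be the number of workers within $r$ hops of a worker. Up to scaling and logarithms of $K$, the minimax excess risk in high dimension is

$$\sum_{j}\min\Big\{\pi_j,\ \min_{r\ge0}\Big(\sqrt{\frac{\pi_j}{T\,V(r)}}+\pi_j\sqrt{\frac rR}\Big)\Big\}. \tag{2}$$

Each feature thus has its own best radius of cooperation. Frequent features are learned by local steps, and rare ones by pooling over a large part of the network. The loss couples the features, so a single trajectory has to serve all these radii at once.

Our contributions are as follows.

- We propose decentralized regret matching, which keeps two vectors per worker and has no learning rate. For any sequence of mixing matrices, its error bound selects the best time scale of cooperation for each coordinate (Theorem 1).
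- We prove that (2) is the minimax rate. The lower bound covers all randomized first-order algorithms with messages of unlimited size (Theorem 3).
- For power-law features we determine the optimal speedup for every number of rounds. The period $p$ can be proportional to $T$ (Corollary 3). D-Adam without momentum has sublinear speedup on such data under every tuning (Proposition 1).
- On smooth problems the same method has linear speedup without knowing $K$, the spectral gap, the smoothness, the noise level or the tail index (Theorem 2).

## 2 Related Works

**Decentralized Training.** Lian et al. [17] proved linear speedup for decentralized SGD, and Koloskova et al. [15] treated local steps and changing graphs. Kluger et al. [14] obtained near-optimal rates for smooth convex problems. These results require tuned step sizes and do not use sparsity. Our measure of mixing is related to the effective number of neighbors of Vogels et al. [25]. A trade-off between radius and volume also appears in the work of Tyurin and Richtárik [24]. Adaptation to partitions of a graph was studied by van der Hoeven et al. [13].

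**Adaptive Learning Rate.** The closest result on sparse data is due to Duchi, Jordan and McMahan [9]. They showed that the minimax rate from $N$ samples is $\sum_j\min\{\pi_j,\sqrt{\pi_j/N}\}$, and analyzed asynchronous methods with shared memory. Formula (2) is the counterpart of their rate under communication constraints.

Chen et al. [6] showed that private adaptive rates can fail on heterogeneous data, and repaired this by gossiping second moments. Later analyses allow local steps and compression [7, 18], still with tuned learning rates. The non-convex method of Li et al. [16] needs no problem constants but uses $K$ in its step sizes. AdaFed [26] is tuning-free, but it needs a server and light tails, and its nonsmooth bound contains a term $R^{-1/2}$ that does not decrease with $T$. Liu [19] showed that classical single-machine online methods tolerate heavy tails on bounded domains.

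Our local rule is the regret matching of Hart and Mas-Colell [12], an instance of Blackwell approachability [5], in the conic form of [1, 11]. Gossip of dual variables goes back to [8], and approachability was combined with consensus in [4]. What is new here is that gossip makes this rule tune itself to the network.

**Efficient Communication.** For dense nonsmooth problems in high dimension, parallel workers give no speedup [20, 28]. For smooth convex problems, Woodworth et al. [27] showed that the better of a minibatch method and a single machine is optimal up to logarithms. Linear speedup then needs a number of rounds polynomial in $T$. Round counts independent of $T$ were known for quadratics (see [27]) and for smooth strongly convex losses [23]. We need neither smoothness nor strong convexity. Our lower bound combines Nemirovski's function [20] with the random-progress idea of [27]. Chains of informative oracle calls also appear in [22].

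## 3 Preliminary Knowledge

### 3.1 Problem Setup

The domain is $\mathcal X=[-B,B]^d$, and the workers form a connected graph. Training lasts $T=pR$ iterations. In each iteration, every worker may query one point of $\mathcal X$ on a fresh independent sample, and receives the loss and a subgradient. After every $p$ iterations, neighbors exchange messages.

**Definition 1.** A *mixing sequence* is a deterministic sequence $W_0,W_1,\dots$ of nonnegative doubly stochastic $K\times K$ matrices. Put $M_{t',t}=W_{t'-1}\cdots W_t$ and

$$\kappa(\tau)=\sup_{t\ge0}\frac1K\|M_{t+\tau,t}\|_F^2 .$$

The function $\kappa$ is nonincreasing and takes values in $[1/K,1]$. Its inverse measures how many workers are averaged in $\tau$ iterations.

In *periodic gossip*, the scheme of [10], $W_t=W$ when $p$ divides $t+1$, and $W_t=I$ otherwise. Here $W$ is symmetric with spectral gap $\rho=1-|\lambda_2|$. Hence

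$$\kappa(pr)=\tfrac1K\operatorname{tr}W^{2r}\le \tfrac1K+(1-\rho)^{2r}. \tag{3}$$

**Definition 2.** Let $1\ge\pi_1\ge\dots\ge\pi_d>0$. A problem is *$\boldsymbol\pi$-sparse* if the following hold.

- All workers have the same convex loss $F$ and the same distribution.
- Subgradient entries are at most $G$ in absolute value.
- $F(\cdot;\xi)$ depends only on a set of active coordinates, which contains $j$ with probability at most $\pi_j$.

The *minimax risk* $\mathcal M$ is the smallest worst-case value of $\mathbb Ef(\hat{\mathbf x})-f_*$ over these problems. The minimum is over all randomized algorithms. Messages are unrestricted, active sets are observed, and the output $\hat{\mathbf x}\in\mathcal X$ may use everything that any worker has seen.

This is the sparsity model of [9]. It includes the logistic and hinge losses with binary features.

### 3.2 Notations

Operations on vectors are coordinate-wise, $\circ$ is the coordinate-wise product, and $0/0=0$. Worker $k$ holds $\mathbf x_t^{(k)}$ and observes the stochastic gradient $\mathbf g_t^{(k)}$, whose mean given the past is $\bar{\mathbf g}_t^{(k)}$. The point $\mathbf x_*$ minimizes (1), with value $f_*$. The symbol $\lesssim$ hides absolute constants. Our upper bounds concern

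$$\mathcal E_T=\frac1{KT}\sum_{k=1}^K\sum_{t=0}^{T-1}\mathbb Ef^{(k)}(\mathbf x_t^{(k)})-f_* .$$

When the $f^{(k)}$ coincide, $\mathcal E_T$ bounds the expected excess risk of the time-averaged model of a random worker. When they differ, it compares the workers' own models with the best common model, and we make no claim of consensus.

## 4 Learning-Rate-Free Decentralized Training Approach

### 4.1 Decentralized Regret Matching

> **Algorithm 1: Decentralized Regret Matching (D-RM)**
>
> Each worker $k$ starts from $\mathbf m_0^{(k)}=\mathbf v_0^{(k)}=\mathbf 0$. For $t=0,1,\dots$:
>
> 1. Set $\mathbf x_t^{(k)}=B\,\mathbf m_t^{(k)}/\max\{\mathbf v_t^{(k)},|\mathbf m_t^{(k)}|\}$ and compute $\mathbf g_t^{(k)}$ there.
> 2. Set $\mathbf m_{t+1/2}^{(k)}=\mathbf m_t^{(k)}-\mathbf g_t^{(k)}$.
> 3. Set $\mathbf v_{t+1/2}^{(k)}=\mathbf v_t^{(k)}+\mathbf g_t^{(k)}\circ\mathbf x_t^{(k)}/B$.
> 4. Set $(\mathbf m_{t+1}^{(k)},\mathbf v_{t+1}^{(k)})=\sum_l[W_t]_{kl}\,(\mathbf m_{t+1/2}^{(l)},\mathbf v_{t+1/2}^{(l)})$.

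In the interior of the box, this is dual averaging with learning rate $B/\mathbf v$. The essential difference from Adam and AdaGrad is Line 3. A sum of squared gradients grows with all local noise, including noise that gossip will later cancel. Line 3 instead accumulates the linearized loss actually suffered, to which fresh noise contributes nothing in expectation.

### 4.2 Decentralized Regret Matching with Multi-Scale Communication

On a ring, gossip spreads information over about $\sqrt r$ workers in $r$ rounds, whereas relaying reaches about $r$. To close this gap, we use a standard multi-scale clustering (cf. [2]).

Let $J=\lceil\log_2K\rceil$. For each level $i=0,\dots,J$, choose a maximal set of centers at pairwise distance greater than $2^{i+1}$. Assign every worker to its nearest center, breaking ties by a fixed order. Each resulting cell contains the ball of radius $2^i$ around its center and lies within distance $2^{i+1}$ of it. All cells of level $i$ can therefore compute their averages in $2^{i+2}$ rounds.

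> **Algorithm 2: D-RM with Multi-Scale Communication**
>
> Let $\ell=4(J+1)$. For phases $s=1,2,\dots$, until the $R$ rounds are used up:
>
> 1. Run Algorithm 1 for $p\ell$ iterations without mixing.
> 2. Let $i\le J$ be the largest level for which $2^i$ divides $s$.
> 3. Pause for $2^{i+2}$ rounds and average $(\mathbf m,\mathbf v)$ within each cell of level $i$.

The schedule depends only on the graph and is the same for all features.

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1 (Convexity).** Each $f^{(k)}$ is convex, and $\bar{\mathbf g}_t^{(k)}\in\partial f^{(k)}(\mathbf x_t^{(k)})$.

**Assumption 2 (Noise moment).** For some $\alpha\in(1,2]$, the stochastic gradient of every worker at every point of $\mathcal X$ satisfies $\mathbb E|g_j-\mathbb Eg_j|^\alpha\le\sigma_j^\alpha$ for all $j$.

Theorems 1 and 2 each use one further assumption.

**Assumption 3 (First moment).** The same gradients satisfy $\mathbb E|g_j|\le\mu_j$ for all $j$.

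**Assumption 4 (Smoothness).** Each $f^{(k)}$ is convex and differentiable on $\mathbb R^d$, with $\nabla f^{(k)}(\mathbf x_*)=\mathbf 0$. There are $L_j>0$ such that, for all $\mathbf x$ and $\mathbf u$,

$$f^{(k)}(\mathbf x+\mathbf u)\le f^{(k)}(\mathbf x)+\langle\nabla f^{(k)}(\mathbf x),\mathbf u\rangle+\tfrac12\textstyle\sum_jL_ju_j^2 .$$

A $\boldsymbol\pi$-sparse problem satisfies Assumptions 1–3 with $\alpha=2$, $\sigma_j=G\sqrt{\pi_j}$ and $\mu_j=G\pi_j$.

### 5.2 Convergence Rate

**Challenges.** The usual analysis bounds the distance between local models and their average. That route is unavailable here, because $\mathbf v$ can vanish or be negative and one sample can move a coordinate across the box. Instead, we show that mixing lowers a convex potential by enough to pay for all old disagreement. Recent disagreement is measured in $\ell_1$, where sparsity makes it small. All proofs are in the Appendix.

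**Theorem 1.** *Under Assumptions 1–3, for every mixing sequence and every $T$, Algorithm 1 satisfies*

$$\mathcal E_T\lesssim B\sum_{j=1}^d\min\Big\{\mu_j,\ \inf_{\tau\ge1}\Big[\sigma_j\Big(\frac{\kappa(\tau)}T\Big)^{1-1/\alpha}+\mu_j\sqrt{\frac\tau T}\Big]\Big\}.$$

Taking $\tau=1$ and $\tau=p\lceil\ln(2K)/\rho\rceil$, and using (3), gives the following.

**Corollary 1.** *Let $R_\rho=R/\lceil\ln(2K)/\rho\rceil$. On $\boldsymbol\pi$-sparse problems, Algorithm 1 with periodic gossip satisfies*

$$\mathcal E_T\lesssim GB\sum_j\min\Big\{\pi_j,\ \sqrt{\frac{\pi_j}T},\ \sqrt{\frac{\pi_j}{KT}}+\frac{\pi_j}{\sqrt{R_\rho}}\Big\}.$$

*With exact averaging, the choice $\tau=p$ gives the same bound with $R$ in place of $R_\rho$.*

**Theorem 2.** *Let $\nu(\tau)=\sum_{s=1}^\tau\kappa(s)^{\alpha-1}$. Under Assumptions 1, 2 and 4, for every mixing sequence and every $T$, Algorithm 1 satisfies*

$$\mathcal E_T\lesssim\sum_{j=1}^d\inf_{\tau\ge1}\Big[B\sigma_j\Big(\frac{\kappa(\tau)}T\Big)^{1-\frac1\alpha}+\big(L_jB^2\nu(\tau)\big)^{\frac1{1+\alpha}}\Big(\frac{B\sigma_j}T\Big)^{\frac\alpha{1+\alpha}}+\frac{L_jB^2\tau}T\Big].$$

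For $\tau=p\lceil\ln(2K)/\rho\rceil$, inequality (3) gives $\kappa(\tau)\le2/K$. When $\alpha=2$, it also gives $\nu(\tau)\lesssim p/\rho$. Hölder's inequality then yields the next bound.

**Corollary 2.** *In Theorem 2, let $\alpha=2$, $L_j=L$, $\sigma^2=\sum_j\sigma_j^2$ and $D=B\sqrt d$. With periodic gossip,*

$$\mathcal E_T\lesssim\frac{\sigma D}{\sqrt{KT}}+\Big(\frac{pL\sigma^2D^4}{\rho T^2}\Big)^{1/3}+\frac{pLD^2\ln(2K)}{\rho T}.$$

**Remark 1.** Apart from the logarithm in the last term, this is the bound of [15] for tuned decentralized SGD at distance $D$ from a common minimizer. For $\alpha<2$, the leading term in Theorem 2 is of order $(KT)^{-(1-1/\alpha)}$, the optimal order for $KT$ samples [21]. The only problem constant that Algorithm 1 uses is $B$.

### 5.3 Minimax Rate

Let $V(r)$ be the largest size of a ball of radius $r$ in the graph. With $R/0=\infty$, define

$$H(\pi)=\max_{r=0,1,\dots}\min\{\pi TV(r),\,R/r\},\qquad e(\pi)=\frac{\pi}{\sqrt{1+H(\pi)}} .$$

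Roughly, $H(\pi)$ counts how many occurrences of a feature the network can process in sequence, each informed by the previous one. Up to constants, $e(\pi_j)$ is the $j$-th term of (2). Since $H$ is nondecreasing and $H(\pi)/\pi$ is nonincreasing, $e$ is nondecreasing.

**Theorem 3.**

*(a) Suppose that all balls of equal radius have equal size, as in every vertex-transitive graph. Then Algorithm 2 achieves*

$$\mathcal M\lesssim GB\sqrt{\ln(2K)}\ \sum_{j=1}^d e(\pi_j).$$

*On any other connected graph, this holds with the smallest ball size in place of $V(r)$.*

*(b) There is an absolute constant $C_1$ with the following property. On every connected graph, if an integer $b\le d$ satisfies $b\ge C_1[(1+H(\pi_b))\ln(2K)]^3\ln(2KT)$, then*

$$\mathcal M\gtrsim\frac{GB}{\sqrt{\ln(2K)}}\ \sum_{j=b}^d e(\pi_j).$$

**Remark 2.** The condition on $b$ is the usual high-dimension requirement of oracle lower bounds. The two bounds match within $O(\ln(2K))$ whenever the features $j\ge b$ carry a constant share of the sum. This holds, for example, for every profile with $\pi_1=\pi_{2b}$. On the complete graph, Corollary 1 reduces the gap to $O(\sqrt{\ln(2K)})$.

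**Remark 3.** On a ring with $p=1$, we have $e(\pi)\asymp\min\{\pi,\sqrt{\pi/(KT)}+\pi^{3/4}/\sqrt T\}$. The exponent $3/4$ comes from pooling over about $\pi^{-1/2}$ neighbors.

## 6 Power-Law Features

Let $\pi_j=j^{-a}$ with $1<a<2$, and let $d\ge8(KT)^{1/a}$. Constants in this section and its proofs may depend on $a$. Put

$$\vartheta=1-\frac1a,\qquad\omega=\frac{2(a-1)}{2-a},\qquad K_{\rm eff}=\min_{1\le r\le R}V(r-1)\Big(\frac Rr\Big)^{1/\omega}.$$

One machine with $N$ samples has minimax risk of order $GB\,N^{-\vartheta}$ [9]. Linear speedup therefore means risk of order $GB\,(KT)^{-\vartheta}$.

**Corollary 3.** *On every vertex-transitive graph, for every period $p$ and every $T$ above a threshold polynomial in $K$,*

$$(\ln 2K)^{-1/2}\ \lesssim\ \frac{\mathcal M}{GB\,(K_{\rm eff}T)^{-\vartheta}}\ \lesssim\ (\ln 2K)^{3/2}.$$

*Moreover, on every graph, Algorithm 1 with periodic gossip satisfies $\mathcal E_T\lesssim GB(KT)^{-\vartheta}$ once $R_\rho\ge K^\omega$.*

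Thus $K_{\rm eff}$ is the optimal speedup. Up to powers of $\ln K$, it takes the following values.

| Network | Optimal speedup | Rounds for linear speedup |
|---|---|---|
| Complete graph, hypercube | $\min\{K,R^{1/\omega}\}$ | $K^\omega$ |
| Torus of fixed dimension $s$ | $\min\{K,R^{1/\omega},R^s\}$ | $K^{\max\{\omega,1/s\}}$ |
| Ring | $\min\{K,R^{1/\omega},R\}$ | $K^{\max\{\omega,1\}}$ |

**Remark 4.** The last column does not involve $T$. For $a=1.2$, about $\sqrt K$ rounds of averaging are necessary and sufficient, however long the training runs. For $a\ge4/3$, the ring is as good as the complete graph up to logarithms.

**Remark 5.** Local steps are necessary for this. Call a method a *minibatch method* if its queries in a round do not depend on the answers from that round. Appendix A.3 shows that, for $d$ large enough, such a method has worst-case risk $\gtrsim GB\,R^{-1/2}(R^3\ln(2KT))^{1-a}$. To obtain linear speedup, it needs $R$ to grow as a power of $T$.

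Changing Adam's rule also matters. The next result concerns $\beta_1=0$, the case treated in the proofs of [10].

**Proposition 1.** *Let $G=B=1$, and let $T\ge2K$ be sufficiently large. There is a $\boldsymbol\pi$-sparse problem on which D-Adam with $\beta_1=0$, started from zero, has*

$$\mathcal E_T\gtrsim\big(K^{a/(2a-1)}T\big)^{-\vartheta}$$

*for every learning rate, offset, $\beta_2$, mixing matrix and period.*

## 7 Conclusion

We determined the minimax rate of serverless convex learning with sparse features up to a logarithm of the number of workers, and attained it without a learning rate. On power-law data, linear speedup needs a number of rounds that depends only on the network and the exponent. The logarithmic gap, very irregular graphs and non-convex losses remain open. We have not evaluated the method experimentally.

## References

[1] J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.

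[2] B. Awerbuch, D. Peleg. Sparse partitions. FOCS, 1990.

[3] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

[4] D. Bauso, G. Notarstefano. Distributed $n$-player approachability and consensus in coalitional games. IEEE Trans. Automat. Control, 2015.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[6] X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194.

[7] Z. Cheng, M. Glasgow. Convergence of distributed adaptive optimization with local updates. arXiv:2409.13155.

[8] J. Duchi, A. Agarwal, M. Wainwright. Dual averaging for distributed optimization. IEEE Trans. Automat. Control, 2012.

[9] J. Duchi, M. Jordan, H. B. McMahan. Estimation, optimization, and parallelism when data is sparse. NeurIPS, 2013.

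[10] H. Gao, H. Huang. Adaptive serverless learning. arXiv:2008.10422.

[11] J. Grand-Clément, C. Kroer. Conic Blackwell algorithm: parameter-free convex-concave saddle-point solving. arXiv:2105.13203.

[12] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.

[13] D. van der Hoeven, H. Hadiji, T. van Erven. Distributed online learning for joint regret with communication constraints. ALT, 2022.

[14] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

[15] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[16] J. Li, X. Chen, S. Ma, M. Hong. Problem-parameter-free decentralized nonconvex stochastic optimization. Preprint, 2024.

[17] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

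[18] W. Liu et al. LoDAdaC: a unified local training-based decentralized framework with adaptive gradients and compressed communication. arXiv:2604.09970.

[19] Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. Preprint, 2025.

[20] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[21] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[22] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641.

[23] A. Spiridonoff, A. Olshevsky, I. Paschalidis. Communication-efficient SGD: from local SGD to one-shot averaging. NeurIPS, 2021.

[24] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS, 2024.

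[25] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.

[26] Z. Wang, A. Dadras, A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716.

[27] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[28] B. Woodworth, J. Wang, A. Smith, H. B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

## A Appendix

### A.1 Proof of Theorem 1

By convexity, $\mathcal E_T\le B\sum_j\mathcal R_j$, where

$$\mathcal R_j=\frac1{KT}\sum_{k,t}\mathbb E\big[g_{t,j}^{(k)}(x_{t,j}^{(k)}-x_{*,j})/B\big].$$

Also put $\gamma_j^2=\frac1{KT}\sum_{k,t}\mathbb E(\bar g_{t,j}^{(k)})^2$. We fix $j$, drop it from the notation, and write $y=x/B\in[-1,1]$.

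Let $S_t$, $U_t$ and $\bar U_t$ be the $K\times2$ matrices whose $k$-th rows are

$$(m_t^{(k)},v_t^{(k)}),\qquad g_t^{(k)}(-1,y_t^{(k)}),\qquad\bar g_t^{(k)}(-1,y_t^{(k)}).$$

Algorithm 1 reads $S_{t+1}=W_t(S_t+U_t)$. Hence $S_{t'}=\sum_{t<t'}M_{t',t}U_t$. All sums over iterations are restricted to $0\le t<T$.

For such matrices, with $|\cdot|$ the Euclidean norm of a row, put

$$\langle X,Y\rangle=\frac1K\sum_k\langle X_k,Y_k\rangle,\qquad\|X\|^2=\langle X,X\rangle,\qquad\|X\|_1=\frac1K\sum_k|X_k| .$$

Multiplication by a doubly stochastic matrix increases neither norm.

Fix $\lambda>0$, which appears only in the analysis. Let $Q$ be the intersection of the cone $\{(m,v):|m|\le v\}$ with the centered disc of radius $\lambda$. Let $P$ be the projection onto $Q$. For $s,z\in\mathbb R^2$, define

$$\Phi(s)=\max_{q\in Q}\big\{\langle q,s\rangle-\tfrac12|q|^2\big\},\qquad\psi(z)=|z|\min\{|z|,2\lambda\}.$$

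The function $\Phi$ is convex, and its gradient is the maximizer $Ps$. On matrices, $P$ acts row by row, and $\Phi$ and $\psi$ denote averages over rows.

**Lemma 1.** *For all $K\times2$ matrices $Y,N$ and every doubly stochastic $M$:*

*(a) $\langle PS_t,U_t\rangle=0$.*

*(b) $\Phi(Y+N)\le\Phi(Y)+\langle PY,N\rangle+\psi(N)$ and $\|P(Y+N)-PY\|^2\le\psi(N)$.*

*(c) $\Phi(Y)-\Phi(MY)\ge\frac12\|M^\top P(MY)-PY\|^2$.*

*Proof.* (a) The projection of $(m,v)$ onto the cone is $(m,v)$ if $|m|\le v$. It is $\frac{|m|+v}2(\operatorname{sign}m,1)$ if $|v|<|m|$, and it is zero otherwise. By Line 1 of Algorithm 1, it is a multiple of $(y,1)$ in each case. Projecting onto $Q$ only rescales this vector, and $(y,1)$ is orthogonal to $(-1,y)$.

(b) We have $|P(s+z)-Ps|\le\min\{|z|,2\lambda\}$. Convexity gives $\Phi(s+z)-\Phi(s)\le\langle P(s+z),z\rangle$. Both claims follow.

(c) Put $X=P(MY)$. The rows of $M^\top X$ lie in $Q$, because $Q$ is convex. The function maximized in $\Phi$ is 1-strongly concave, so

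$$\Phi(Y)-\tfrac12\|M^\top X-PY\|^2\ge\langle M^\top X,Y\rangle-\tfrac12\|M^\top X\|^2\ge\langle X,MY\rangle-\tfrac12\|X\|^2=\Phi(MY).\qquad\square$$

**Lemma 2.** *Let $I$ be a set of iterations before $t'$, and let $N=\sum_{t\in I}M_{t',t}U_t$. Then*

$$\mathbb E\psi(N)\lesssim\mathbb E\Big(\sum_{t\in I}\|\bar U_t\|\Big)^2+\lambda^{2-\alpha}\sigma^\alpha\sum_{t\in I}\kappa(t'-t)^{\alpha-1}.$$

*Proof.* By considering which of $|z_1|$ and $|z_2|$ is larger, we get

$$\psi(z_1+z_2)\le4|z_1|^2+4\lambda^{2-\alpha}|z_2|^\alpha.$$

Apply this to each row, with $z_1$ taken from $\sum_tM_{t',t}\bar U_t$ and $z_2$ from $\sum_tM_{t',t}(U_t-\bar U_t)$. The triangle inequality bounds the contribution of $z_1$ by the first term.

Each entry of $z_2$ is a sum of martingale differences $d_i$, indexed by the pairs $(t,k)$. The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum_id_i|^\alpha\le2\sum_i\mathbb E|d_i|^\alpha$. In row $l$, it gives $\mathbb E|z_2|^\alpha\lesssim\sigma^\alpha\sum_{t,k}[M_{t',t}]_{lk}^\alpha$.

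Finally, for doubly stochastic $M$, the numbers $M_{lk}/K$ sum to one. Jensen's inequality therefore gives $\frac1K\sum_{l,k}M_{lk}^\alpha\le(\frac1K\|M\|_F^2)^{\alpha-1}$. $\square$

**Lemma 3.** *Under Assumption 2, there is an absolute constant $C_0$ such that, for all $\lambda>0$ and all integers $\tau\ge1$,*

$$\mathcal R\le C_0\Big[\frac\lambda T+\sigma^\alpha\Big(\frac{\kappa(\tau)}\lambda\Big)^{\alpha-1}+\min\Big\{\frac{\tau\mu^2}\lambda,\ \frac{\tau\gamma^2}\lambda+\gamma\sqrt{\frac{\sigma^\alpha\nu(\tau)}{\lambda^\alpha}}\Big\}\Big].$$

*Here $\mu=\infty$ if Assumption 3 is not imposed.*

*Proof.* **Step 1: the potential.** Let $t_i=i\tau$, $I_i=[t_i,t_{i+1})$ and $n=\lceil T/\tau\rceil$. For $t'\ge t_i$, let

$$Y^i_{t'}=\sum_{t<t_i}M_{t',t}U_t .$$

This is the state at time $t'$ if gradients stop at time $t_i$ while mixing continues. It is determined by the samples drawn before $t_i$, and it vanishes for $i\le0$. Define

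$$\Psi_i=\Phi(Y^i_{t_{i+1}}),\qquad\Delta_i=\Psi_i-\Phi(Y^i_{t_{i+2}}),\qquad N_i=\sum_{t\in I_i}M_{t_{i+2},t}U_t,\qquad\Gamma_i=\sum_{t\in I_i}\|\bar U_t\| .$$

Lemma 1(c) gives $\Delta_i\ge0$, and $\Psi_0=\Delta_{-1}=0$. By Cauchy–Schwarz,

$$\sum_i\mathbb E\Gamma_i^2\le\tau\sum_t\mathbb E\|\bar U_t\|^2\le2\tau T\gamma^2. \tag{4}$$

Since $Y^{i+1}_{t_{i+2}}=Y^i_{t_{i+2}}+N_i$, parts (a) and (b) of Lemma 1 give

$$\Psi_{i+1}\le\Psi_i-\Delta_i+\psi(N_i)+\sum_{t\in I_i}\big\langle M_{t_{i+2},t}^\top PY^i_{t_{i+2}}-PS_t,\ U_t\big\rangle. \tag{5}$$

The first argument of each inner product is known before iteration $t$. In expectation, we may therefore replace $U_t$ by $\bar U_t$ in these inner products.

**Step 2: old disagreement.** For $t\in I_i$, put $A=M_{t_{i+1},t}$ and $A'=M_{t_{i+2},t_{i+1}}$. The first argument in (5) equals $X_t+Z_t$, where

$$X_t=A^\top\big(A'^\top PY^i_{t_{i+2}}-PY^i_{t_{i+1}}\big)+\big(A^\top PY^{i-1}_{t_{i+1}}-PY^{i-1}_t\big),$$

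$$Z_t=A^\top\big(PY^i_{t_{i+1}}-PY^{i-1}_{t_{i+1}}\big)+\big(PY^{i-1}_t-PS_t\big).$$

Apply Lemma 1(c) to both parts of $X_t$. Since $\Phi(Y^{i-1}_t)\le\Phi(Y^{i-1}_{t_i})=\Psi_{i-1}$, we obtain $\|X_t\|\le\sqrt{2\Delta_i}+\sqrt{2\Delta_{i-1}}$. Consequently,

$$\sum_{t\in I_i}\langle X_t,\bar U_t\rangle\le\tfrac12(\Delta_i+\Delta_{i-1})+2\Gamma_i^2 .$$

Sum (5) over $i=0,\dots,n-1$. The terms involving $\Delta$ have a nonpositive total. Each increment in $N_i$ has been mixed for more than $\tau$ iterations, so Lemma 2 and (4) give

$$\mathbb E\Psi_n\lesssim\tau T\gamma^2+T\lambda^{2-\alpha}\sigma^\alpha\kappa(\tau)^{\alpha-1}+\Xi,\qquad\Xi=\sum_t\mathbb E|\langle Z_t,\bar U_t\rangle|. \tag{6}$$

**Step 3: recent disagreement.** The two differences of states inside $Z_t$ are

$$Y^i_{t_{i+1}}-Y^{i-1}_{t_{i+1}}=N_{i-1},\qquad S_t-Y^{i-1}_t=\sum_{t_{i-1}\le s<t}M_{t,s}U_s .$$

Together they contain at most $3\tau$ increments. We bound $\Xi$ in two ways.

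Under Assumption 3, $\mathbb E\|U_s\|_1\le\sqrt2\mu$, and every row of $\bar U_t$ has norm at most $\sqrt2\mu$. Since $P$ is 1-Lipschitz, $\mathbb E\|Z_t\|_1\le3\sqrt2\,\tau\mu$. Hence $\Xi\le6\tau T\mu^2$. In this case we also have $\gamma\le\mu$.

In general, Lemmas 1(b) and 2, together with $\nu(2\tau)\le2\nu(\tau)$, give

$$\mathbb E\|Z_t\|^2\lesssim\mathbb E(\Gamma_{i-1}^2+\Gamma_i^2)+\lambda^{2-\alpha}\sigma^\alpha\nu(\tau).$$

Summing over $t$ and using (4) and Cauchy–Schwarz, we get

$$\Xi\lesssim\tau T\gamma^2+T\gamma\sqrt{\lambda^{2-\alpha}\sigma^\alpha\nu(\tau)} .$$

**Step 4: from potential to regret.** The point $q=\lambda(y_*,1)/\sqrt2$ lies in $Q$, and mixing preserves the average of the rows. Using $q$ in the definition of $\Phi$ gives

$$\Psi_n\ge\frac\lambda{\sqrt2}\cdot\frac1K\sum_{k,t}g_t^{(k)}(y_t^{(k)}-y_*)-\frac{\lambda^2}2 .$$

Thus $\mathcal R\lesssim\lambda/T+\mathbb E\Psi_n/(\lambda T)$. Inserting (6) and either bound on $\Xi$ proves the lemma. $\square$

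*Proof of Theorem 1.* Clearly $\mathcal R\le2\mu$. If $\mu>0$, take $\lambda=\sigma T^{1/\alpha}\kappa(\tau)^{1-1/\alpha}+\mu\sqrt{\tau T}$ in Lemma 3. Each of the three terms in its bracket is then at most $\lambda/T$. Optimize $\tau$ separately for each coordinate and sum over $j$. $\square$

### A.2 Proof of Theorem 2

Minimizing the inequality in Assumption 4 over $\mathbf u$ gives

$$\sum_j[\nabla f^{(k)}(\mathbf x)]_j^2/L_j\le2\big(f^{(k)}(\mathbf x)-f^{(k)}(\mathbf x_*)\big).$$

Hence $\sum_j\gamma_j^2/L_j\le2\mathcal E_T<\infty$. For each $j$, choose any $\tau_j$ and apply Lemma 3 with

$$\lambda_j=8C_0L_jB\tau_j+\sigma_jT^{1/\alpha}\kappa(\tau_j)^{1-1/\alpha}+\big(L_jB\sigma_j^\alpha\nu(\tau_j)T\big)^{1/(1+\alpha)}.$$

This choice and Young's inequality give three estimates:

$$\sigma_j^\alpha\Big(\frac{\kappa(\tau_j)}{\lambda_j}\Big)^{\alpha-1}\le\frac{\lambda_j}T,\qquad\frac{C_0B\tau_j\gamma_j^2}{\lambda_j}\le\frac{\gamma_j^2}{8L_j},$$

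$$C_0B\gamma_j\sqrt{\frac{\sigma_j^\alpha\nu(\tau_j)}{\lambda_j^\alpha}}\le\frac{\gamma_j^2}{8L_j}+\frac{2C_0^2L_jB^2\sigma_j^\alpha\nu(\tau_j)}{\lambda_j^\alpha}\le\frac{\gamma_j^2}{8L_j}+\frac{2C_0^2B\lambda_j}T .$$

Therefore

$$\mathcal E_T\le B\sum_j\mathcal R_j\le\tfrac12\mathcal E_T+2(C_0+C_0^2)\sum_j\frac{B\lambda_j}T .$$

Rearranging and substituting $\lambda_j$ proves the theorem. $\square$

### A.3 Proof of Theorem 3

**Upper bound.** At most $s/2^i$ of the first $s$ phases have level $i$. Their pauses therefore last at most $\sum_{i=0}^J(s/2^i)2^{i+2}=\ell s$ rounds in total. So Algorithm 2 performs at least $T/2$ iterations. On these iterations, it is Algorithm 1 with a particular mixing sequence.

Let $\underline V(r)$ be the smallest size of a ball of radius $r$. For $i\le J$, any $p\ell2^i$ consecutive iterations contain an averaging of level at least $i$. The squared Frobenius norm of that averaging matrix equals its number of cells, which is at most $K/\underline V(2^i)$. Further doubly stochastic factors do not increase this norm.

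For $r\ge1$, take $i=\min\{J,\lceil\log_2r\rceil\}$. Since $\underline V(2^J)=K$, we obtain $\kappa(2p\ell r)\le1/\underline V(r)$. The $j$-th term in Theorem 1 is then

$$\lesssim GB\Big(\sqrt{\frac{\pi_j}{T\underline V(r)}}+\pi_j\sqrt{\frac{\ell r}R}\Big).$$

For $r=0$, the same bound follows from $\tau=1$. The term is also at most $GB\pi_j$. Since $\ell\lesssim\ln(2K)$, part (a) follows. $\square$

**Lower bound.** Order the oracle calls by setting $(k,t)\prec(k',t')$ when

$$t<t'\quad\text{and}\quad\operatorname{dist}(k,k')\le\lfloor t'/p\rfloor-\lfloor t/p\rfloor .$$

This relation is transitive. The query at a call is a function of the algorithm's random seed and of the answers at preceding calls.

**Lemma 4.** *Mark each call independently with probability $q>0$, and let $\mathsf h$ be the length of the longest chain of marked calls. Then $\mathbb E\mathsf h\le3(1+H(q))\ln(2K)$.*

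*Proof.* Let $r\ge1$ be the smallest integer with $qTV(r)>R/r$. Then $H(q)\ge R/r$ and $H(q)\ge qTV(r-1)$. Divide time into $\lceil R/r\rceil\le1+H(q)$ windows of at most $r$ rounds each.

Within a window, a chain stays within distance $r-1$ of its first worker. For a window of $T'$ iterations, let $n_k$ count its marked calls within distance $r-1$ of worker $k$. This variable is binomial with mean at most $qT'V(r-1)$. Hence

$$\mathbb E\max_kn_k\le\ln\sum_k\mathbb E\exp(n_k)\le\ln K+2qT'V(r-1).$$

Summing over the windows gives $\mathbb E\mathsf h\le(1+H(q))\ln K+2H(q)$, which implies the claim. $\square$

*The instance.* By scaling, take $G=B=1$. Split the coordinates into $\lfloor d/b\rfloor$ consecutive blocks of size $b$, and ignore the remainder. In each sample, block $s$ is active independently with probability $q_s=\pi_{sb}$. Let $\xi_s$ indicate this event, and put

$$F(\mathbf x;\xi)=\sum_s\xi_s\,h_s(\mathbf x_{[s]}),$$

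where $\mathbf x_{[s]}$ is the $s$-th block of $\mathbf x$. The functions $h_s$ are drawn independently, as follows.

Fix a block and drop its index. Let $n=\lceil24(1+H(q))\ln(2K)\rceil$ and $\delta=b/(8n^{3/2})$. Draw independent uniform vectors $\mathbf z_1,\dots,\mathbf z_n\in\{\pm1\}^b$, and set

$$h(\mathbf y)=\max_{i\le n}\{\langle\mathbf z_i,\mathbf y\rangle-i\delta\}.$$

The oracle's subgradient is $\mathbf z_i$ for the smallest maximizing index $i$. The resulting problem is $\boldsymbol\pi$-sparse.

Since $H(q)\le H(\pi_b)\le KT$, the hypothesis on $b$ implies

$$b\ge Cn^3\ln(2KTn), \tag{7}$$

where $C$ can be made as large as needed by increasing $C_1$.

*The minimum is low.* Let $\mathbf y^\circ=-\operatorname{sign}(\sum_i\mathbf z_i)$. A sum of $n$ independent signs has expected absolute value at least $\sqrt n/2$. By symmetry, $\mathbb E\langle\mathbf z_i,\mathbf y^\circ\rangle\le-b/(2\sqrt n)$ for each $i$. This inner product is a sum of $b$ independent terms in $[-1,1]$. By Hoeffding's inequality, except with probability $n\exp(-b/(32n))\le1/8$,

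$$\min_{[-1,1]^b}h\le h(\mathbf y^\circ)\le-\frac b{4\sqrt n}-\delta. \tag{8}$$

*The last vector stays hidden.* Mark the calls at which the block is active. By Lemma 4 and Markov's inequality, $\mathsf h<n$ with probability at least $7/8$. Condition on an activation pattern with $\mathsf h<n$, on the seed, and on the functions of all other blocks.

For a marked call $c$, let $\operatorname{dep}(c)$ be the length of the longest marked chain ending at $c$. Consider a modified run in which the oracle at $c$ uses only the pieces $i\le\operatorname{dep}(c)$ of $h$.

By induction on time, every query in the modified run depends only on $\mathbf z_1,\dots,\mathbf z_i$, where $i$ is the length of the longest marked chain strictly preceding that call. Thus the block query $\mathbf y_c$ at a marked call is independent of $\mathbf z_i$ for $i\ge\operatorname{dep}(c)$. Likewise, the block output $\hat{\mathbf y}$ is independent of $\mathbf z_n$.

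By Hoeffding's inequality and (7), except with probability $2(KTn+1)\exp(-b/(512n^3))\le1/8$, we have

$$|\langle\mathbf z_i,\mathbf y_c\rangle|<\frac\delta2\ \text{ for all marked $c$ and all $i\ge\operatorname{dep}(c)$},\qquad|\langle\mathbf z_n,\hat{\mathbf y}\rangle|<\frac\delta2 .$$

On this event, every piece $i>\operatorname{dep}(c)$ lies strictly below piece $\operatorname{dep}(c)$ at $\mathbf y_c$. The true and modified oracles then give the same answers, so the two runs coincide by induction. Moreover, $h(\hat{\mathbf y})\ge-\delta/2-n\delta$.

*Conclusion.* Combining this with (8), with probability at least $5/8$ we have

$$h(\hat{\mathbf y})-\min h\ge\frac b{4\sqrt n}-n\delta=\frac b{8\sqrt n}.$$

The excess risk equals $\sum_sq_s(h_s(\hat{\mathbf x}_{[s]})-\min h_s)$, and all these terms are nonnegative. Its expectation is therefore

$$\gtrsim\sum_s\frac{b\,q_s}{\sqrt{n_s}}\gtrsim\frac1{\sqrt{\ln(2K)}}\sum_sb\,e(\pi_{sb})\ge\frac1{\sqrt{\ln(2K)}}\sum_{j=b}^de(\pi_j),$$

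where the last step uses the monotonicity of $e$. Some realization of the functions $h_s$ attains at least this expectation, which proves part (b). $\square$

For a minibatch method, one call can influence another only if it belongs to an earlier round. Chains then have length at most $R$. The same proof with $n=R+1$ and $b\asymp R^3\ln(2KT)$ gives risk $\gtrsim GBR^{-1/2}\sum_{j\ge b}\pi_j$. When $d\ge2b$, this is the bound in Remark 5.

### A.4 Proof of Corollary 3

We use $\vartheta/\omega=\frac12-\vartheta$ and $1\le K_{\rm eff}\le K$. We also use the elementary estimates

$$\sum_{j:\,\pi_j\le x}\pi_j\lesssim x^\vartheta\quad(x>0),\qquad\sum_j\min\{\pi_j,\sqrt{\pi_j/N}\}\lesssim N^{-\vartheta}\quad(N\ge1). \tag{9}$$

Since $d\ge8(KT)^{1/a}$, the first estimate is tight for $1/(2KT)\le x\le1$.

**Upper bound.** For $y>0$, put $A=1+H(y/T)$. The choice $r=0$ in the definition of $H$ shows that $A\ge\max\{1,y\}$. We claim that

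$$yK_{\rm eff}\lesssim A^{1+1/\omega}=A^{1/(2\vartheta)}.$$

If $A>R$, this follows from $y\le A$ and $K_{\rm eff}\le R^{1/\omega}$. Otherwise, let $r=\lfloor R/A\rfloor$, so that $A\le R/r\le2A$. Since $R/r>H(y/T)$, the definition of $H$ forces $yV(r)\le A$. Hence $yK_{\rm eff}\le A(2A)^{1/\omega}$, which proves the claim.

By (9), the features with $\pi_jT\in[y,2y)$ contribute to $\sum_je(\pi_j)$ an amount

$$\lesssim T^{-\vartheta}\frac{y^\vartheta}{\sqrt A}\lesssim T^{-\vartheta}\min\{y^\vartheta,\ K_{\rm eff}^{-\vartheta},\ y^{\vartheta-1/2}\}.$$

Sum this over powers of two $y$. The ranges $y\le1/K_{\rm eff}$ and $y\ge K_{\rm eff}^\omega$ give geometric series, and $O(\ln(2K))$ terms lie between them. So $\sum_je(\pi_j)\lesssim\ln(2K)(K_{\rm eff}T)^{-\vartheta}$, and Theorem 3(a) gives the upper bound.

**Lower bound.** Let $r$ attain the minimum in $K_{\rm eff}$. Then $R/r\le K^\omega$. Put

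$$x=\frac R{r\,V(r-1)\,T},\qquad b=\lceil x^{-1/a}\rceil .$$

We have $1/(KT)\le x\le K^\omega/T$. Treating the radii below $r$ and those at least $r$ separately shows that $H(x)\le R/r\le K^\omega$.

Since $b\ge(T/K^\omega)^{1/a}$, the hypothesis of Theorem 3(b) holds once $T$ exceeds a polynomial in $K$. The lower bound then follows from

$$\sum_{j\ge b}e(\pi_j)\gtrsim x^\vartheta(R/r)^{-1/2}=(K_{\rm eff}T)^{-\vartheta}.$$

**Periodic gossip.** The $j$-th term in Corollary 1 is at most

$$\min\{\pi_j,\sqrt{\pi_j/(KT)}\}+R_\rho^{-1/2}\min\{\pi_j,\sqrt{\pi_jR_\rho/T}\}.$$

By (9), the sum over $j$ is $\lesssim(KT)^{-\vartheta}+(R_\rho^{1/\omega}T)^{-\vartheta}$. This is $\lesssim(KT)^{-\vartheta}$ when $R_\rho\ge K^\omega$. $\square$

### A.5 Proof of Proposition 1

With $\beta_1=0$, a D-Adam worker updates

$$\mathbf v\leftarrow\beta_2\mathbf v+(1-\beta_2)\mathbf g\circ\mathbf g,\qquad\mathbf x\leftarrow\mathbf x-\eta\,\mathbf g/(\sqrt{\mathbf v}+\epsilon),$$

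and only $\mathbf x$ is mixed.

Take $F(\mathbf x;\xi)=\sum_j\xi_j|x_j-1|$ with independent $\xi_j\sim\mathrm{Bernoulli}(\pi_j)$, and use the subgradient $+1$ at the kink. Let $c=\eta/(\sqrt{1-\beta_2}+\epsilon)$. An active coordinate moves by at most $c$, and by exactly $c$ when the worker sees it for the first time. Mixing preserves the network average $\bar{\mathbf x}_t$, and convexity gives

$$\mathcal E_T\ge\frac1T\sum_{t,j}\pi_j\,\mathbb E|\bar x_{t,j}-1| .$$

Put $c_0=K^{a/(2a-1)}$, so that $c_0/K=c_0^{-\vartheta}$.

*Case $c\le c_0$.* We have $\mathbb E|\bar x_{t,j}|\le c_0\pi_jT$. The features with $\pi_j\le1/(2c_0T)$ therefore contribute at least half of their total frequency, which is $\gtrsim(c_0T)^{-\vartheta}$.

*Case $c>c_0$.* Consider a feature with $\pi_jT\in[\frac14,\frac12]$. Let $w=\lfloor T/(2K)\rfloor$ and $t<T-w$. Consider the event that the feature occurs exactly once during $[t,t+w)$, at a worker that has not seen it before. Its probability is

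$$Kw\pi_j(1-\pi_j)^{Kw-1+t}\ge\frac1{64}.$$

On this event, $|\bar x_{t+w,j}-\bar x_{t,j}|=c/K$. Hence $\mathbb E|\bar x_{t,j}-1|+\mathbb E|\bar x_{t+w,j}-1|\ge c/(64K)$ for at least $T/2$ values of $t$.

These features have total frequency $\gtrsim T^{-\vartheta}$. It follows that $\mathcal E_T\gtrsim T^{-\vartheta}c_0/K=(c_0T)^{-\vartheta}$. $\square$
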